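# Zero-Sum Fictitious Play Can Have Any Continuum as Its Limit Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a zero-sum game, fictitious play approaches the set of Nash equilibria, but it may keep moving along that set. This paper determines which limit sets can occur. For every rational polytope, we construct a one-parameter family of zero-sum games in which Player 1's equilibrium set is an affine copy of that polytope, made of fully mixed strategies. Every nonempty compact connected subset of it is the limit set of a trajectory that never meets a tie. Integer payoffs impose exactly one further restriction, $\Pi_2$-computability, and a single integer game realizes every subset that this restriction allows. It follows that pointwise convergence is undecidable, and in fact $\Pi_3$-complete, in a fixed zero-sum game in which Player 1's equilibria form a line segment. The proof runs a reversible computation at the switching times of a rock-paper-scissors cycle and uses it to steer the empirical strategy.

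## 1 Introduction

In fictitious play (FP), each player repeatedly best responds to the opponent's empirical strategy (Brown, 1951). Robinson (1951) proved that in a zero-sum game the empirical strategies approach the set of Nash equilibria (NE). Much subsequent work concerns the speed of this approach. It can be slow under adversarial tie-breaking (Daskalakis and Pan, 2014), and also when there are no ties after the first step (Wang, 2025; Abernethy, Lazarsfeld and Wibisono, 2026).

These results do not say which equilibrium is learned when there are many. Moon (2026) showed that the answer can be none. Suppose that no action is strictly dominated, and that Player 1's equilibrium set has positive measure in the simplex and contains only fully mixed strategies. Then Player 1's empirical strategy, started outside that set, converges under no tie-breaking rule. For a game with a segment of equilibria, Moon's experiments were inconclusive. That paper asks which equilibria FP learns, for exactly which games and initial conditions it fails to converge, and how a player could know when to stop.

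We characterize the possible long-run outcomes. The limit set of FP is always a continuum (a nonempty compact connected set) of equilibria. Our main result is that nothing more is true in general: every continuum in every rational polytope occurs, up to an affine embedding, without a single tie (Theorem 1). For integer payoffs, the limit sets are exactly the $\Pi_2$-computable continua. As a consequence, no algorithmically checkable condition on the game and the initial beliefs characterizes pointwise convergence, even when the equilibrium set is a segment (Theorem 2). Our games meet every hypothesis of Moon's theorem except positive measure.

Andrade, Frongillo and Piliouras (2021, 2022) proved universality results for the continuous-time replicator dynamics in general matrix games. Here the dynamics are discrete, the game is zero-sum, and the prescribed motion must take place along the equilibrium set. The form of our characterization follows that of Hellouin de Menibus and Sablik (2013) for limit measures of cellular automata. We take the idea of a rock-paper-scissors clock inside a skew-symmetric game from Wang (2025) and Abernethy et al. (2026). Our gates are motivated by the Hamiltonian description of continuous-time FP (van Strien, 2009; Ostrovski and van Strien, 2010).

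Section 2 fixes definitions. Section 3 gives the necessary conditions on a limit set and attains them by tie-breaking in a trivial game. Section 4 shows how FP can compute without ties. The main results are stated in Section 5, and Theorem 1 is proved in Section 6. Section 7 discusses initialization and stopping rules.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\mathbf e_i$ for a standard basis vector, $\mathbf 1$ for the all-one vector, and $S_N$ for the probability simplex in $\mathbb R^N$. Let $u^+=\max(u,0)$ and $u^-=\max(-u,0)$. For $u\notin\mathbb Z+\frac12$, let $\lfloor u\rceil$ be the nearest integer. A number $\alpha$ is *admissible* if it is $0$ or an irrational number in $(0,1)$. In that case $\lfloor\cdot\rceil$ is defined on all of $\mathbb Z+\alpha\mathbb Z$. The *limit set* of a sequence is its set of subsequential limits, and its $j$-th *running mean* is the average of its first $j$ terms.

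## 2 Preliminaries

### 2.1 Zero-sum Games and Fictitious Play

In the game $A\in\mathbb R^{N\times N'}$, Player 1 chooses $\mathbf x\in S_N$ to maximize $\mathbf x^\top A\mathbf y$, and Player 2 chooses $\mathbf y\in S_{N'}$ to minimize it. Let $\mathcal N_{\rm row}$ be Player 1's equilibrium set.

A *prior* is a pair of nonnegative vectors $\mathbf X(0),\mathbf Y(0)$. The *scores* of the two players' actions at time $t$ are the entries of $A\mathbf Y(t)$ and $-A^\top\mathbf X(t)$. Under FP, the players choose actions $i_t,j_t$ of maximal score, and
$$
\mathbf X(t+1)=\mathbf X(t)+\mathbf e_{i_t},\qquad \mathbf Y(t+1)=\mathbf Y(t)+\mathbf e_{j_t}.
$$
Player 1's empirical strategy is $\hat{\mathbf x}(t)=\mathbf X(t)/\|\mathbf X(t)\|_1$. The *limit set of the trajectory* is the limit set of $\hat{\mathbf x}(t)$. It lies in $\mathcal N_{\rm row}$ by Robinson's theorem.

A trajectory is *tie-free* if both maximizers are unique at every $t\ge0$. Such a trajectory is the same under all tie-breaking rules.

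### 2.2 Computability

A set of finite objects is $\Pi_2$ if membership has the form $\forall a\,\exists b\,(\cdots)$ with a decidable condition. Equivalently, some algorithm *marks* at most one object per step, and the members are the objects marked infinitely often. A set is $\Pi_3$ if membership has the form $\forall a\,\exists b\,\forall c\,(\cdots)$. It is $\Pi_3$-*complete* if, in addition, every $\Pi_3$ set reduces to it by a computable map. Such a set is undecidable even with an oracle for the halting problem.

A compact set $\Lambda\subseteq S_N$ is $\Pi_2$-*computable* if the closed dyadic subcubes of $[0,1]^N$ that meet $\Lambda$ form a $\Pi_2$ set. A program *with oracle $\alpha$* may read the integers $\lfloor\alpha\rceil,\lfloor2\alpha\rceil,\dots$. We use Minsky's (1967) theorem that a fixed finite-state machine with finitely many nonnegative integer counters, which it can increment, decrement and test for zero, can execute any program whose code is placed in one counter.

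## 3 What Tie-Breaking Alone Can Do

We begin with the constraints on a limit set.

**Proposition 1.** *The limit set of any FP trajectory in a zero-sum game is a continuum in $\mathcal N_{\rm row}$. If the payoffs are integers and any ties are broken in favor of the lowest index, then it is $\Pi_2$-computable, for every real prior.*

*Proof.* A bounded sequence whose increments tend to zero has a nonempty compact connected limit set. Together with Robinson's theorem, this gives the first claim.

With integer payoffs, the difference between two scores of a player is a fixed real number plus an integer computed from past play. To find its sign, we need only the floor and ceiling of that real number. There are finitely many such constants, so the action sequence is computable. Hence so are the frequencies $\mathbf p_t$ of Player 1's first $t$ actions, which have the same limit set as $\hat{\mathbf x}(t)$. A closed cube meets this set if and only if, for every $k$, some $\mathbf p_t$ with $t>k$ is within $1/k$ of the cube. ∎

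In a game whose payoffs are all zero, the tie-breaking rule can select any sequence of vertices of the simplex, and the empirical strategy is their running mean. The next two lemmas show that running means attain everything Proposition 1 allows. They are finite-dimensional versions of the polygonal path argument of Hellouin de Menibus and Sablik (2013), and are proved in Appendix A. Let $Q\subseteq S_N$ be a rational polytope.

**Lemma 1.** *Every continuum $\Lambda\subseteq Q$ is the limit set of a sequence of rational points $\mathbf p_j\in Q$ with $\mathbf p_{j+1}-\mathbf p_j\to\mathbf 0$. If $\Lambda$ is $\Pi_2$-computable, the sequence can be chosen computable.*

**Lemma 2.** *There is an algorithm that turns any sequence of rational points $\mathbf p_j\in Q$ into a sequence of vertices of $Q$ whose running means have a limit set containing that of $(\mathbf p_j)$. The two limit sets are equal if $\mathbf p_{j+1}-\mathbf p_j\to\mathbf 0$.*

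In the trivial game, all of this behavior is supplied by the tie-breaking rule. We will reproduce it with unique best responses.

## 4 Clocks, Gates, and How to Compute with Them

If the payoff matrix $B$ is skew-symmetric and the players have equal counts $\mathbf X$, they share the score vector $B\mathbf X$. They then choose the same actions as long as no tie occurs. The difficulty in programming such a game is that any influence of one action on another comes with an opposite influence in return. We first protect a clock from this feedback, and then cancel the feedback within the computation.

### 4.1 A Clock That Applies Gates

On $\mathbb R^D\times\mathbb R^D$, define the skew-symmetric form
$$
\omega\big((\mathbf q,\mathbf p),(\mathbf q',\mathbf p')\big)=\mathbf p^\top\mathbf q'-\mathbf q^\top\mathbf p'.
$$
The *gate* with vector $\mathbf v$ is the map
$$
\boldsymbol\xi\mapsto\boldsymbol\xi+f\mathbf v,\qquad f=\lfloor\omega(\mathbf v,\boldsymbol\xi)\rceil^+,
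$$
defined when $\omega(\mathbf v,\boldsymbol\xi)\notin\mathbb Z+\frac12$. We call $f$ its *firing number*.

Fix gates $\mathbf v_0,\dots,\mathbf v_{K-1}$, where $K$ is a positive multiple of $16$. Indices of gates, actions and clock coordinates are read modulo $K$. Our game has $K$ *clock actions* and $K$ *gate actions*, with basis vectors $\mathbf e_s$ and $\mathbf e_s'$. Let $C$ be the $K\times K$ matrix with $C\mathbf e_s=\mathbf e_{s+1}-\mathbf e_{s-1}$. Define linear maps $U:\mathbb R^{2K}\to\mathbb R^K$ and $V:\mathbb R^{2K}\to\mathbb R^{2D}$ by
$$
U\mathbf e_s=\mathbf e_s,\qquad U\mathbf e_s'=\tfrac12(\mathbf e_s+\mathbf e_{s+1}),\qquad V\mathbf e_s=\mathbf 0,\qquad V\mathbf e_s'=\tfrac12\mathbf v_s.
$$
Let $B$ be the skew-symmetric matrix given by
$$
\mathbf X'^\top B\mathbf X=(U\mathbf X')^\top C(U\mathbf X)+\omega(V\mathbf X',V\mathbf X).\tag{1}
$$
With $\mathbf z=CU\mathbf X$ and $\boldsymbol\xi=V\mathbf X$, clock action $s$ has score $z_s$, and gate action $s$ has score
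$$
\tfrac12\big(z_s+z_{s+1}+\omega(\mathbf v_s,\boldsymbol\xi)\big).\tag{2}
$$
Two plays of gate action $s$ affect $\mathbf z$ exactly as one play each of clock actions $s$ and $s+1$. This is why the gates will not disturb the clock.

Put $J=K/2-1$, which is odd, and
$$
\kappa=\frac K{4J}>\frac12,\qquad L_m=\frac K4\Big\lceil\frac mJ\Big\rceil .
$$
Then $\kappa m\le L_m\le\kappa m+K/4$ and $L_{m+K-2}=L_m+K/2$. For $m\ge K$ and $0\le j\le L_m$, define $\mathbf Z(m,j)\in\mathbb R^K$ by
$$
\begin{aligned}
&Z_{m-1}=\tfrac{m-1}2-j,\qquad Z_m=\tfrac m2,\qquad Z_{m+1}=\tfrac{m+1}2-(L_m-j),\\
&Z_i=\tfrac i2-L_{i+1}<0\qquad(m+2-K\le i\le m-2).
\end{aligned}\tag{3}
$$
These vectors describe a clock that plays action $m$ for $L_m$ steps and then moves to action $m+1$:
$$
\mathbf Z(m,j+1)=\mathbf Z(m,j)+C\mathbf e_m,\qquad \mathbf Z(m,L_m)=\mathbf Z(m+1,0).\tag{4}
$$
Coordinate $m+2$ of the second identity uses $L_{m+1}=L_{m+3-K}+K/2$. The other coordinates are immediate.

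There is a rational constant $\gamma$, depending only on $K$, such that
$$
\mathbf Z(m,j)-\gamma\mathbf 1\in\operatorname{range}C.\tag{5}
$$
To see this, note that the range of $C$ consists of the vectors whose sum and alternating sum vanish. By (4), both sums of $\mathbf Z(m,j)$ are independent of $(m,j)$. Up to sign, the alternating sum of $\mathbf Z(m,L_m)$ is
$$
\frac K4-\sum_{i=0}^{J-1}(L_{m-2i}-L_{m-2i-1}).
$$
Since $J$ is odd, $m-2i$ runs through all residues modulo $J$. Thus one summand equals $K/4$ and the others vanish. Taking $\gamma$ to be the mean coordinate proves (5).

**Proposition 2.** *Let $m_0\ge K$. For $m\ge m_0$, let $\boldsymbol\xi_{m+1}=\boldsymbol\xi_m+f_m\mathbf v_m$ be obtained from $\boldsymbol\xi_m$ by the gate $\mathbf v_m$. Assume that these are all defined and that*
$$
|\omega(\mathbf v_s,\boldsymbol\xi_m)|\le m/10\qquad\text{for all }s\text{ and all }m\ge m_0.\tag{6}
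$$
*Put $f_{m_0-1}=\lceil m_0/10\rceil$, and give both players a prior $\mathbf X(0)$ with*
$$
CU\mathbf X(0)=\mathbf Z(m_0,f_{m_0-1})-\gamma\mathbf 1,\qquad V\mathbf X(0)=\boldsymbol\xi_{m_0}.\tag{7}
$$
*Then FP in $B$ is tie-free and proceeds in stages $m=m_0,m_0+1,\dots$. Stage $m$ consists of $L_m-f_{m-1}-f_m$ plays of clock action $m$, followed by $2f_m$ plays of gate action $m$. Throughout it, the maximal score lies in $[\frac m2-\gamma,\frac{m+1}2-\gamma]$.*

*Proof.* Add $\gamma$ to all coordinates of $\mathbf z$, and hence to all scores. We show by induction that stage $m$ starts at $(\mathbf z,\boldsymbol\xi)=(\mathbf Z(m,f_{m-1}),\boldsymbol\xi_m)$. Write $f=f_m$ and $u=\omega(\mathbf v_m,\boldsymbol\xi_m)$. By (6), $f_{m-1}+f\le m/5+2<L_m$. We also have
$$
u<f+\tfrac12,\qquad \omega(\mathbf v_{m-1},\boldsymbol\xi_m)<f_{m-1}+\tfrac12 .\tag{8}
$$
The second inequality follows from (6) when $m=m_0$, and from $\omega(\mathbf v_{m-1},\mathbf v_{m-1})=0$ otherwise.

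**Step 1 (the clock action).** Consider the state $(\mathbf Z(m,j),\boldsymbol\xi_m)$ with $f_{m-1}\le j\le L_m-f-1$. Clock action $m$ has score $m/2$, and by (3) every other clock action has less. The scores of gate actions $m-1$ and $m$ are
$$
\tfrac m2+\tfrac12\big(\omega(\mathbf v_{m-1},\boldsymbol\xi_m)-\tfrac12-j\big)
\qquad\text{and}\qquad
\tfrac m2+\tfrac12\big(u+\tfrac12-(L_m-j)\big).
$$
Both are below $m/2$ by (8). For any other gate action, one of the two clock coordinates in (2) is negative, so its score is less than $\frac12(m/2+m/10)$. Hence clock action $m$ is the unique maximizer until $j=L_m-f$.

**Step 2 (the gate action).** Suppose $f\ge1$, so that $u>f-\frac12$. After $i$ plays of gate action $m$, where $0\le i\le2f-1$,
$$
z_m=\tfrac{m-i}2,\qquad z_{m+1}=\tfrac{m+1+i}2-f,\qquad \boldsymbol\xi=\boldsymbol\xi_m+\tfrac i2\mathbf v_m .
$$
The score of this action is the constant $G=\frac m2+\frac12(u+\frac12-f)$, which lies in $(\frac m2,\frac{m+1}2)$. Since $|z_{m+1}-z_m|\le f-\frac12$,
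$$
G-\max(z_m,z_{m+1})=\tfrac12\big(u-|z_{m+1}-z_m|\big)>0.
$$
All other clock coordinates are less than $f$, and $f<G$. Indeed, $z_{m-1}$ starts below $f$ and decreases, $z_{m+2}<i/2$, and the rest are negative.

Every other gate action involves at least one of these coordinates. As $\boldsymbol\xi$ lies on the segment from $\boldsymbol\xi_m$ to $\boldsymbol\xi_{m+1}$, its score is less than $\frac12\big(G+f+\frac{m+1}{10}\big)<G$. Thus gate action $m$ is the unique maximizer for $2f$ steps.

Whether or not $f=0$, the stage ends with $\boldsymbol\xi=\boldsymbol\xi_{m+1}$ and, by (4),
$$
\mathbf z=\mathbf Z(m,L_m-f)+fC(\mathbf e_m+\mathbf e_{m+1})=\mathbf Z(m+1,f).
$$
This completes the induction. ∎

### 4.2 Gates Can Perform Arithmetic

We store data in $\mathbf q$. A gate that reads $\mathbf q$ also changes $\mathbf p$, and this change must be undone using only nonnegative firing numbers. The following block does so. It comes from the familiar element of order six in $SL_2(\mathbb Z)$. Below, $\pm\mathbf v$ stands for the gate $\mathbf v$ followed by the gate $-\mathbf v$.

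**Lemma 3.** *Let $\boldsymbol\ell,\mathbf k\in\mathbb Z^D$ and $\mathbf b\in\mathbb R^D$ satisfy $\boldsymbol\ell^\top\mathbf k=1$ and $\boldsymbol\ell^\top\mathbf b=0$. Put $\mathbf g=(\mathbf k,\mathbf 0)$ and $\mathbf h=(\mathbf 0,\boldsymbol\ell)$. Let the block $[\boldsymbol\ell,\mathbf k,\mathbf b]$ be the list of sixteen gates*
$$
(\mathbf b,\boldsymbol\ell),\ -\mathbf h,\ \pm\mathbf g,\ \pm\mathbf g,\ \pm\mathbf h,\ \pm\mathbf h,\ \pm\mathbf g,\ \pm\mathbf g,\ \pm\mathbf h .
$$
*If the input $u=\lfloor\boldsymbol\ell^\top\mathbf q\rceil$ is defined, the block maps $(\mathbf q,\mathbf 0)$ to $(\mathbf q+u^+\mathbf b,\mathbf 0)$. Each firing number is $u^+$ or $u^-$, and which one depends only on the gate's position in the block. The sixteen vectors sum to $(\mathbf b,\mathbf 0)$.*

*Proof.* The first two firing numbers are $u^+$ and $u^-$, and they lead to $(\mathbf q',u\boldsymbol\ell)$, where $\mathbf q'=\mathbf q+u^+\mathbf b$. A pair $\pm\mathbf v$ adds $\lfloor\omega(\mathbf v,\boldsymbol\xi)\rceil\mathbf v$ to $\boldsymbol\xi$.

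For integers $a,c$, abbreviate the state $(\mathbf q'+(a-u)\mathbf k,\,c\boldsymbol\ell)$ to $(a,c)$. Then $\pm\mathbf g$ maps $(a,c)$ to $(a-c,c)$, and $\pm\mathbf h$ maps it to $(a,c+a)$. The seven pairs give
$$
(u,u)\to(0,u)\to(-u,u)\to(-u,0)\to(-u,-u)\to(0,-u)\to(u,-u)\to(u,0).
$$
The last state is $(\mathbf q',\mathbf 0)$. The multiplier is $-u$ for the first four pairs and $u$ for the last three, which gives the firing numbers. The sum of the vectors is immediate. ∎

Call the coordinates of $\mathbf q$ *registers*, and reserve one of them for the constant $q_0=1$. For $j\ne0$ and $b_0=b_j=0$, Lemma 3 provides two kinds of *operation*, both of which *read* register $j$.

- The *linear operation* $\mathbf q\mapsto\mathbf q+\lfloor q_j\rceil\mathbf b$ consists of the blocks $[\mathbf e_j,\mathbf e_j,\mathbf b]$ and $[-\mathbf e_j,\mathbf e_0-\mathbf e_j,-\mathbf b]$.
- The *test* for an integer $a$ adds $\mathbf b$ if $\lfloor q_j\rceil=a$ and does nothing otherwise. It consists of the blocks $[\mathbf e_j-a'\mathbf e_0,\mathbf e_j,c\mathbf b]$ with $(a',c)=(a-1,1),(a,-2),(a+1,1)$. This works because $(u+1)^+-2u^++(u-1)^+$ is the indicator of $u=0$ on $\mathbb Z$.

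In both cases, **the gate vectors of an operation sum to zero**. A sequence of tests can add any finitely supported function of $\lfloor q_j\rceil$ to the registers other than $q_0$ and $q_j$.

## 5 Every Continuum Is a Limit Set

We can now state the main result.

**Theorem 1.** *Let $P$ be a nonempty rational polytope. There are integer matrices $A_0,A_1$ and a rational polytope $Q$, affinely isomorphic to $P$ and consisting of fully mixed strategies, with the following properties. For every $\alpha\in[0,1]$, the game $A(\alpha)=A_0+\alpha A_1$ has $\mathcal N_{\rm row}=Q$ and no strictly dominated action. Moreover:*

*(a) There is one rational prior such that every continuum in $Q$ is, for some $\alpha$, the limit set of a tie-free trajectory of $A(\alpha)$ from that prior.*

*(b) In the integer game $A_0$, a set is the limit set of a tie-free trajectory if and only if it is a $\Pi_2$-computable continuum in $Q$.*

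*(c) From any program one can compute a rational prior with the following property. If $\alpha$ is admissible and the program, with oracle $\alpha$, outputs an infinite sequence of vertices of $Q$, then the trajectory of $A(\alpha)$ is tie-free and has the same limit set as the running means of that sequence.*

By Proposition 1, no zero-sum game has a limit set of any kind other than in (a). Likewise, no tie-free trajectory of an integer game has one of any kind other than in (b). Part (c) also determines how hard it is to recognize pointwise convergence.

**Theorem 2.** *There is an integer zero-sum game, without strictly dominated actions, in which $\mathcal N_{\rm row}$ is a segment of fully mixed strategies and the following hold under lowest-index tie-breaking.*

*(a) The set of rational priors from which $\hat{\mathbf x}(t)$ converges is $\Pi_3$-complete. The reduction uses only priors with tie-free trajectories.*

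*(b) No algorithm can find the limit from a rational prior, even under the promise that the trajectory is tie-free and converges to one of the two endpoints of the segment.*

*Proof.* Apply Theorem 1 to $P=[0,1]$, take the game $A_0$, and identify $Q$ with $[0,1]$. Lemma 2 and Theorem 1(c) turn a program for a rational sequence $(p_j)$ in $[0,1]$ into a prior with a tie-free trajectory. This trajectory converges if and only if $(p_j)$ does, and then the limits agree.

For (a), the Cauchy criterion shows that convergence is $\Pi_3$. Conversely, for any $\Pi_3$ set there is an algorithm marking pairs $(e,i)$, $i\ge1$, such that $e$ is a member exactly when each $(e,i)$ is marked only finitely often. Given $e$, put $p_{2j+1}=1/i$ if a pair $(e,i)$ is marked at step $j$, and let all other terms be $0$. If $e$ is a member, then $p_j\to0$. Otherwise both $0$ and some $1/i$ are limit points.

For (b), let $p_j=1$ if a given Turing machine halts within $j$ steps, and $p_j=0$ otherwise. Finding the limit would solve the halting problem. ∎

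## 6 Proof of Theorem 1

After scaling and translating, assume that the vertices $\mathbf w_1,\dots,\mathbf w_\nu$ of $P\subset\mathbb R^d$ have positive integer coordinates. We first build a reversible machine whose time averages follow the output of a program. We then express it by gates whose firing numbers are, up to bounded errors, independent of the machine's working memory. This lets us cut the equilibrium set down to a copy of $P$ without changing the trajectory.

### 6.1 A Reversible Machine with Prescribed Averages

A *machine* has finitely many counters $c_i$, one of which holds its control state. They take values in $\mathbb Z+\alpha\mathbb Z$ with $\lfloor c_i\rceil\ge0$. For a fixed threshold $R$, the *signature* of a configuration is the list of numbers $\min(\lfloor c_i\rceil,R)$.

At each step, a *forward rule* uses the signature to choose one of finitely many instructions. An instruction adds a fixed vector $\boldsymbol\delta+\alpha\boldsymbol\delta'$ to the counters, where $\boldsymbol\delta,\boldsymbol\delta'$ are integer vectors. The machine is *reversible* if, on all runs under consideration, a *backward rule* recovers the instruction just executed from the new signature. Neither rule depends on $\alpha$.

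Suppose each instruction is labeled by a vertex of $P$. Number the steps of a run $n_0,n_0+1,\dots$, where $n_0\ge1$, and define
$$
\mathbf y(n)=n_0\mathbf w_1+\sum_{i=n_0}^{n-1}(\text{label of step }i),\qquad
\bar{\mathbf y}(n)=\frac{\sum_{i=n_0}^{n-1}\mathbf y(i)}{\sum_{i=n_0}^{n-1}i}.\tag{9}
$$
Both $\mathbf y(n)/n$ and $\bar{\mathbf y}(n)$ lie in $P$.

**Lemma 4.** *There is a labeled reversible machine, with an integer initial configuration computable from any given program, that has the following property. If $\alpha$ is admissible and the program, with oracle $\alpha$, outputs $i_1,i_2,\ldots\in[\nu]$, then for every $n_0$ the sequence $\bar{\mathbf y}(n)$ has the same limit set as $\boldsymbol\mu_j=(\mathbf w_{i_1}+\dots+\mathbf w_{i_j})/j$.*

*Proof.* **Step 1 (universality).** By Minsky's theorem, there is a non-halting machine $M_0$ that executes the program and records each output $i$ by incrementing a counter $o_i$. These counters start at $0$ and are changed in no other way.

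The oracle is supplied by one further counter $c$, initially $0$. To read from it, the machine adds $\alpha$ to $c$, tests whether $\lfloor c\rceil$ is $0$ or $1$, and subtracts $1$ in the latter case. The $k$-th reading is $\lfloor k\alpha\rceil-\lfloor(k-1)\alpha\rceil$.

**Step 2 (reversibility).** Following Bennett (1973) and Morita (1996), we record the history. A *transfer* $T(c,c',r)$ is a control state with two instructions. If $c>0$, its *loop instruction* subtracts $1$ from $c$, adds $r$ to $c'$, and stays. If $c=0$, the machine moves on.

Number the instructions of $M_0$ by $0,\dots,r-1$, with $r\ge2$. Add counters $H$ and $E$, initially $1$ and $0$. In the new machine $M_1$, instruction $i$ also adds $i$ to $E$. It then passes through $T(H,E,r)$ and $T(E,H,1)$ before reaching its target state. Instructions with the same target share these two transfers. The net effect is $H\mapsto rH+i$, with $E$ returning to $0$.

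At the first transfer, $E<r$ holds exactly on arrival, and then $E$ identifies the instruction just executed. At the second, $H=0$ holds exactly on arrival. The target state has one incoming instruction. So $M_1$ is reversible when $R$ is large enough.

**Step 3 (reporting).** Add a counter $E'$, initially $0$. In the final machine $M$, every instruction of $M_1$ passes through
$$
T(o_1,E',1),\ T(E',o_1,1),\ \dots,\ T(o_\nu,E',1),\ T(E',o_\nu,1)
$$
before reaching its target. Again, instructions with the same target share this chain.

Each transfer's receiving counter is zero exactly on arrival. On arrival at the first transfer, the backward rule of $M_1$ applies. Thus $M$ is reversible for large $R$. Label the loop instructions involving $o_i$ by $\mathbf w_i$, and label all other instructions by $\mathbf w_1$.

Call one step of $M_1$, together with the chain after it, a *report*. When $j\ge1$ outputs have been recorded, a report has $2j+2\nu+1$ steps. Its labels sum to $2j\boldsymbol\mu_j+(2\nu+1)\mathbf w_1$, so their average is $\boldsymbol\mu_j+O(1/j)$.

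**Step 4 (averaging).** Let *epoch* $\tau$ be the simulation of the $\tau$-th step of $M_0$. It changes $H$ from $H_{\tau-1}$ to $H_\tau\ge2H_{\tau-1}$. It consists of $H_{\tau-1}+H_\tau+3$ reports of equal length, and this number lies between $H_\tau$ and $3H_\tau$. Report lengths never decrease. Therefore epochs $1,\dots,\tau-l-1$ together are at most $6\cdot2^{-l}$ times as long as epoch $\tau-1$.

Let step $n$ lie in epoch $\tau$, and let $j(n)\le\tau$ be the number of outputs recorded by that epoch. Fix $l$ and let $n\to\infty$. All but a fraction $6\cdot2^{-l}$ of the earlier steps $i$ lie in epochs $\tau-l,\dots,\tau$. For these steps $j(n)-j(i)\le l$, so
$$
\boldsymbol\mu_{j(i)}=\boldsymbol\mu_{j(n)}+O(l/j(n)).\tag{10}
$$
The current, incomplete report has length $O(\tau)=o(n)$, because $n\ge2^{\tau-1}$. Averaging the complete reports gives $\mathbf y(n)/n=\boldsymbol\mu_{j(n)}+O(2^{-l})+o(1)$. Since $l$ is arbitrary, $\mathbf y(n)/n-\boldsymbol\mu_{j(n)}\to\mathbf 0$.

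The point $\bar{\mathbf y}(n)$ averages the points $\mathbf y(i)/i$ with increasing weights. So the early epochs again have weight at most $6\cdot2^{-l}$, and (10) gives $\bar{\mathbf y}(n)-\boldsymbol\mu_{j(n)}\to\mathbf 0$. Finally, $j(n)$ is nondecreasing and takes every positive integer value. ∎

### 6.2 The List of Gates

We use *variables*, each with a value $x$ and an integer *amplitude* $a$, stored in two registers as $(x,a-x)$. Adding $\delta$ to the value means adding $(\delta,-\delta)$ to this pair. Increasing the amplitude changes only the second register. Before step $n$ of $M$, the variables are as follows.

- The *work variables* are the counters of $M$ and two scratch variables $\sigma,\iota$ of value $0$. Each has amplitude $\rho n$, where the positive integer $\rho$ bounds the increase of any rounded counter in one step.
- There are $d$ *output variables*, of value $0$. Their amplitudes are the coordinates of $\mathbf y(n)$.

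Encode the signature as the integer $\mathrm{sig}=\sum_{i\ge1}(R+1)^{i-1}(R-\lfloor c_i\rceil)^+$. Number the instructions by positive integers, and write $F_+$ and $F_-$ for the forward and backward rules. The list of operations has three parts.

**Part I (one machine step).** This part consists of tests that read first registers of work variables. It performs the following, in order.

1. Add $\mathrm{sig}$ to $\sigma$, add $F_+(\sigma)$ to $\iota$, and subtract $\mathrm{sig}$ from $\sigma$.
2. Reading $\iota$, apply instruction $\iota$ to the counters, add $\rho$ to the work amplitudes, and add the label of $\iota$ to the output amplitudes.
3. Add the new $\mathrm{sig}$ to $\sigma$, subtract $F_-(\sigma)$ from $\iota$, and subtract $\mathrm{sig}$ from $\sigma$.

The terms of $\mathrm{sig}$ are added one counter at a time. By reversibility, both scratch variables return to $0$. All values tested for lie in a fixed set $\{0,\dots,R'\}$.

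**Part II (rotation).** For each variable, with registers $(q,q')$, perform the linear operations
$$
q\leftarrow q+\lfloor q'\rceil,\qquad q'\leftarrow q'-\lfloor q\rceil,\qquad q\leftarrow q+\lfloor q'\rceil,\qquad q'\leftarrow q'-\lfloor q\rceil .
$$
Let $a_1,a_2$ be the rounded registers beforehand, and put $a_3=-a_1-a_2$. The operations read $a_2,-a_3,-a_1,a_2$, and leave the rounded registers equal to $(a_2,a_3)$. They add only integers, so three applications restore $(q,q')$ exactly.

**Part III (padding).** Append copies of one linear operation that reads the first register of $\sigma$ and has $\mathbf b=\mathbf 0$. Their number is chosen below.

Let $\mathbf v_0,\dots,\mathbf v_{K-1}$ be the resulting gates. Let $a_s(n,\mathbf y)$ be the amplitude of the variable read by the operation containing gate $s$. It is either $\rho n$ or a coordinate of $\mathbf y$.

Call three passes through the list a *cycle*, so that cycle $n$ applies the gates $\mathbf v_m$ with $3Kn\le m<3K(n+1)$. Choose $n_0$ such that $\rho n_0-R'$ exceeds every initial counter. At $m_0=3Kn_0$, start from $\boldsymbol\xi_{m_0}=(\mathbf q,\mathbf 0)$, where $\mathbf q$ stores the variables before step $n_0$.

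**From now on, constants in $O(\cdot)$ are independent of the program, of $n_0$, and of the admissible $\alpha$.**

**Lemma 5.** *Cycle $n$ performs step $n$ of $M$. The three firing numbers of gate $s$ in this cycle sum to $a_s(n,\mathbf y(n))+O(1)$. Moreover, $|\omega(\mathbf v_s,\boldsymbol\xi_m)|\le C_0n$ for all $s$ and all $m$ in cycle $n$, where $C_0$ is also independent of the amount of padding.*

*Proof.* All registers lie in $\mathbb Z+\alpha\mathbb Z$, so every input in Lemma 3 is defined. In the first pass, Part I performs step $n$. If a variable now has value $x$ and amplitude $a$, the rotations take its rounded first register through
$$
\lfloor x\rceil,\qquad a-\lfloor x\rceil,\qquad -a.\tag{11}
$$
For a work variable, the choices of $\rho$ and $n_0$ give $a-\lfloor x\rceil>R'$. Hence no test succeeds in the second or third pass, and the third rotation restores $(x,a-x)$.

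Over the cycle, the three inputs of any given block are the numbers (11), in some order, up to a common sign and $O(1)$ errors. Since $0\le\lfloor x\rceil\le a$, their positive parts sum to $a+O(1)$, and so do their negative parts. Amplitudes change by $O(1)$ in a step, so Lemma 3 gives the second claim.

Between operations, all registers are $O(n)$. An operation has at most $48$ gates, each with firing number $O(n)$, so all intermediate states are $O(n)$. Further padding repeats the same gate vectors and the same states. This proves the last claim. ∎

Fix enough padding that $K\ge4C_0$, and that $9\kappa K>2a_s(1,\mathbf w_i)$ for all $s$ and $i$. Since $m\ge3Kn$ in cycle $n$, condition (6) holds.

### 6.3 The Game and Its Equilibrium Set

Let $B$ be the matrix (1) for these gates. Only the $\mathbf q$-parts of the gate vectors depend on $\alpha$, and they do so affinely. Hence $B$ is an affine function of $\alpha$ with rational coefficients. Define the rational linear map
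$$
\Psi(n,\mathbf y)=9\kappa Kn\sum_s\mathbf e_s+\sum_sa_s(n,\mathbf y)\,(2\mathbf e_s'-\mathbf e_s-\mathbf e_{s+1}),
$$
and put $\Phi(\mathbf y)=\Psi(1,\mathbf y)/(9\kappa K^2)$ and $Q=\Phi(P)$. None of these depends on $\alpha$.

For $\mathbf y\in P$, the coordinates of $\Phi(\mathbf y)$ sum to one, and they are positive by the choice of $K$. The affine map $\Phi$ is injective, because Part II reads every output variable. Thus $Q$ is a fully mixed affine copy of $P$.

The vector $U\Psi(n,\mathbf y)$ is a multiple of $\mathbf 1$. Also $V\Psi(n,\mathbf y)=\sum_sa_s\mathbf v_s=\mathbf 0$, because $a_s$ is constant on each operation and the gate vectors of an operation sum to zero. Therefore
$$
CU\mathbf x=\mathbf 0,\qquad V\mathbf x=\mathbf 0,\qquad B\mathbf x=\mathbf 0\qquad\text{for all }\mathbf x\in Q.\tag{12}
$$

Choose finitely many rational vectors $\boldsymbol\eta_l$ such that
$$
Q=\{\mathbf x\in S_{2K}:\boldsymbol\eta_l^\top\mathbf x\ge0\text{ for all }l\},\qquad \min_{\mathbf x\in Q}\boldsymbol\eta_l^\top\mathbf x=0 .
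$$
For a rational $\varepsilon>0$ to be fixed below, let
$$
A(\alpha)=\big(\,B\mid\varepsilon\boldsymbol\eta_1\mid\varepsilon\boldsymbol\eta_2\mid\cdots\big).
$$
By (12), each $\mathbf x\in Q$ guarantees Player 1 at least $0$, and $(\mathbf x,\mathbf 0)$ holds Player 1 to $0$. So the value is $0$ and $Q\subseteq\mathcal N_{\rm row}$. The added columns exclude all other strategies, so $\mathcal N_{\rm row}=Q$.

Every row is a best response to $(\mathbf x,\mathbf 0)$, and every column is a best response to some point of $Q$. Hence no action is strictly dominated.

### 6.4 The Trajectory

**Step 1 (the prior).** Given a program, choose $n_0$ as in Section 6.2, with $n_0\ge|\gamma|$. Part II reads every register $j\ne0$, so the gate vectors include $(\mathbf e_j,\mathbf 0)$ and $(\mathbf e_0-\mathbf e_j,\mathbf 0)$. These span $\mathbb R^D\times\{\mathbf 0\}$ and do not depend on $\alpha$.

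We can therefore solve the second equation in (7) using only the corresponding gate coordinates. By (5), we can then solve the first using the clock coordinates. Fixed rational right inverses give a solution $\tilde{\mathbf X}=O(n_0)$. Put
$$
\mathbf X(0)=\tilde{\mathbf X}+\lambda\Phi(\mathbf w_1),\qquad \mathbf Y(0)=(\mathbf X(0),\mathbf 0),
$$
with a positive integer $\lambda$ large enough that $\mathbf X(0)$ is positive. By (12), equation (7) still holds. This prior is rational, computable from the program, and independent of $\alpha$.

**Step 2 (the counts).** First consider FP in $B$ from the common prior $\mathbf X(0)$, to which Proposition 2 applies. At the start of stage $m$, the counts accumulated since time $0$ are
$$
\sum_{i=m_0}^{m-1}\Big(L_i\mathbf e_i+f_i(2\mathbf e_i'-\mathbf e_i-\mathbf e_{i+1})\Big)+f_{m-1}\mathbf e_m-f_{m_0-1}\mathbf e_{m_0}.
$$
In cycle $n$ we have $L_i=3\kappa Kn+O(1)$. By Lemma 5, that cycle contributes $\Psi(n,\mathbf y(n))+O(1)$ to the sum. An incomplete cycle contributes $O(n)$. Thus, at every time $t$ in cycle $n$,
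$$
\mathbf X(t)=\lambda\Phi(\mathbf w_1)+\sum_{i=n_0}^{n-1}\Psi(i,\mathbf y(i))+O(n).\tag{13}
$$

**Step 3 (the added columns are never played).** Apart from the error term, every summand in (13) is a nonnegative multiple of a point of $Q$. Hence $-\boldsymbol\eta_l^\top\mathbf X(t)\le C_1n$ for all $l$, with $C_1>0$ independent of the program and of $\alpha$.

Fix $\varepsilon<1/C_1$. Each added column then has score less than $n$. By Proposition 2, the best column of $B$ has score at least $m/2-\gamma\ge3Kn/2-n\ge n$. By induction on $t$, FP in $A(\alpha)$ is tie-free and makes the same choices as FP in $B$. Multiplying the payoffs by a common denominator changes no best response and gives the integer matrices $A_0,A_1$.

**Step 4 (the limit set).** The sum in (13) equals $9\kappa K^2\big(\sum_{i=n_0}^{n-1}i\big)\Phi(\bar{\mathbf y}(n))$, which has order $n^2$. Therefore
$$
\hat{\mathbf x}(t)-\Phi(\bar{\mathbf y}(n))\to\mathbf 0 ,
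$$
where $n$ is the cycle containing $t$. Since $\Phi$ is affine, Lemma 4 proves (c).

Part (b) follows from (c) with $\alpha=0$, Lemmas 1 and 2, and Proposition 1.

For (a), take the program that outputs the partial quotients of the continued fraction of its oracle. For irrational $\alpha$, these can be computed from the approximations $\lfloor k\alpha\rceil/k$. Given a continuum $\Lambda\subseteq Q$, Lemmas 1 and 2 provide vertices $\Phi(\mathbf w_{i_1}),\Phi(\mathbf w_{i_2}),\dots$ whose running means have limit set $\Lambda$. Apply (c) with $\alpha=[0;i_1,i_2,\dots]$. The program, and hence the prior, is the same for every $\Lambda$. This completes the proof of Theorem 1. ∎

## 7 Discussion

### 7.1 The Role of the Assumptions and the Initialization

Our priors have $B\mathbf X(0)\ne\mathbf 0$, so $\hat{\mathbf x}(0)\notin\mathcal N_{\rm row}$. Thus only the positive-measure hypothesis of Moon (2026) fails. Taking the limit set to be a point shows that this hypothesis cannot be replaced by any fixed lower bound on the dimension of $\mathcal N_{\rm row}$.

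In the integer game, the priors need not be exact. All scores lie in a fixed lattice, so the best action always wins by a margin bounded away from zero. Every sufficiently close prior produces the same actions and the same limit set.

The prior can also be moved into the matrix, by the setup action of Wang (2025). Add a row and a column, both numbered $0$, with entries
$$
\hat A_{00}=0,\qquad \hat A_{i0}=[A\mathbf Y(0)]_i+c,\qquad \hat A_{0j}=[A^\top\mathbf X(0)]_j-c .
$$
For a large integer $c$, the new actions are strictly dominated. From zero counts, lowest-index tie-breaking selects them once. This gives the old actions their initial scores plus $c$, and play continues as before. After clearing denominators, we conclude that pointwise convergence *with no prior* is $\Pi_3$-complete for integer matrices of one fixed size.

### 7.2 Can a Stopping Rule Find the Limit?

Moon (2026) observes that a player who waits for the empirical strategy to settle may wait forever. Theorem 2(b) shows that stopping remains a problem even when convergence is guaranteed. Consider any computable stopping rule that sees the matrix, the prior and all past play, and that stops on every convergent trajectory. On some tie-free trajectory of the game in Theorem 2, it must stop at a distance from the limit of at least half the length of $\mathcal N_{\rm row}$. Otherwise, choosing the nearer endpoint would compute the limit.

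This is not caused by slow convergence of the duality gap. In stage $m$, the maximal score is $m/2+O(1)$, and $t\sim\kappa m^2/2$. Before the final rescaling of payoffs, every trajectory in Section 6 therefore has duality gap asymptotic to $\sqrt{2/(\kappa t)}$. Trajectories that converge and trajectories that accumulate on all of $Q$ have the same rate and the same leading constant.

## 8 Conclusion

We have characterized the limit sets of zero-sum fictitious play. Up to an affine embedding, they are exactly the finite-dimensional continua, and with integer payoffs and no ties they are exactly the $\Pi_2$-computable ones. Pointwise convergence is automatic for a player with a unique equilibrium strategy. A segment of equilibria already suffices to make it $\Pi_3$-complete.

Our games are large, and the results do not settle small examples such as the $3\times4$ game with a segment of equilibria in Moon (2026). It would be interesting to find the largest size for which convergence is decidable. We also leave open whether one can decide if a given zero-sum game has convergent trajectories from every prior.

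## Appendix A. Omitted Proofs

*Proof of Lemma 1.* We first find rational points of $Q$ with limit set $\Lambda$, without controlling the increments. In general, it suffices to list finite sets of rational points of $Q$ whose Hausdorff distances to $\Lambda$ tend to zero.

If $\Lambda$ is $\Pi_2$-computable, use its marking algorithm. Accept a dyadic cube of level $l$ if it meets $Q$, and if it and each of its ancestors have been marked at least $l$ times. Enumerate the accepted cubes without repetition, and output a rational point of $Q$ in each.

Every cube meeting $\Lambda$ is accepted, so every point of $\Lambda$ is a limit point. A cube disjoint from $\Lambda$ is marked finitely often, so it has finitely many accepted descendants. For a point outside $\Lambda$, some neighborhood meets only cubes disjoint from $\Lambda$ at a sufficiently fine level. That neighborhood receives finitely many outputs. Hence the limit set is $\Lambda$.

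Now let $(\mathbf p_j)$ be either sequence. For each $j$, find the largest $k=k(j)\in[j]$ such that $\mathbf p_j$ and $\mathbf p_{j+1}$ are joined by a chain in $\{\mathbf p_k,\dots,\mathbf p_{j+1}\}$ with steps shorter than $1/k$. Insert that chain. If there is no such $k$, insert nothing and set $k(j)=0$. This procedure preserves computability.

We claim that $k(j)\to\infty$. Fix $k$, and cover $\Lambda$ by finitely many open balls of radius $1/(4k)$ centered in $\Lambda$. Their intersection graph is connected, and each contains some $\mathbf p_i$ with $i\ge k$. For large $j$, these chosen indices are at most $j$, and both $\mathbf p_j$ and $\mathbf p_{j+1}$ lie in the union of the balls. So the required chain exists.

The new sequence therefore has increments tending to zero. It contains the old sequence, and its terms are old terms with indices tending to infinity. Its limit set is still $\Lambda$. ∎

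*Proof of Lemma 2.* Compute a finite word $W_j$ of vertices with mean $\mathbf p_j$. For $j=1,2,\dots$, output enough copies of $W_j$, and at least one, that the running mean is within $1/j$ of $\mathbf p_j$ and the total length is at least $j|W_{j+1}|$. Every limit point of $(\mathbf p_j)$ is then a limit point of the running means.

After each complete copy of $W_{j+1}$, the running mean is within $1/j$ of the segment $[\mathbf p_j,\mathbf p_{j+1}]$. During one copy, it moves by at most $\operatorname{diam}(Q)/j$. If $\mathbf p_{j+1}-\mathbf p_j\to\mathbf 0$, there are consequently no other limit points. ∎
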